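# Normalized Iterative Hard Thresholding: Guaranteed Convergence to an Uncomputable Limit

Claude

*Autonomous unpublished manuscript*

*Abstract*—Normalized Iterative Hard Thresholding combines an adaptive step size with a line search, so that it converges even where its recovery guarantee does not apply. We ask whether one can tell what it converges to. For the line search that resets the step size to the inverse of the observed curvature, the answer is no. We construct one matrix and an explicit sequence of sparse signals for which recovery is undecidable. The matrix is well conditioned on sparse vectors, and on each signal the algorithm converges and changes its support at most once. It follows that every computable stopping criterion abandons some runs that were going to succeed. With a constant stable step size, in contrast, recovery is decidable. The result is sharp in the restricted condition number: as the line search constant tends to zero, recovery is certain below 3 and undecidable above 3.

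*Index Terms*—Compressed sensing, iterative hard thresholding, line search, stopping criteria, undecidability.

## I. INTRODUCTION

Sparse recovery is the task of estimating a vector $\mathbf x\in\mathbb R^N$ with at most $K$ nonzero elements from $M<N$ measurements

$$\mathbf y=\mathbf\Phi\mathbf x. \tag{1}$$

Iterative Hard Thresholding (IHT) [2] approaches this task by applying projected gradient steps to the problem

$$\min_{\|\hat{\mathbf x}\|_0\le K}\|\mathbf y-\mathbf\Phi\hat{\mathbf x}\|_2^2 . \tag{2}$$

Blumensath and Davies [1] added an adaptive step size and a line search. Their normalized algorithm recovers $\mathbf x$ under a restricted isometry condition, and it converges to a local minimum of (2) under rank conditions alone. Further recovery guarantees for normalized step sizes are given in [3] and [4].

The algorithm is intended mainly for the regime in which convergence is guaranteed but recovery is not. There, one runs it until it seems to have settled and then inspects the result. The stopping criterion is left unspecified in [1], which raises a basic question. *Is there any way to tell that a run has failed?*

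We show that there is not, for the second of the two line searches proposed in [1]. The iterates can approach a wrong local minimum, gaining a decimal digit per iteration, for a time that has no computable bound. They can then move to the correct support in a single step. During the wait, the vanishing gradient simulates an arbitrary computer program.

The closest earlier results are of three kinds.

- In sparse recovery, checking the restricted isometry property is NP-hard [5], but it is decidable. The non-computability results of [6] concern inputs that are known only through approximations, whereas our inputs are exact.
- Predicting the simplex method [7], or online gradient descent on a designed data stream [8], is PSPACE-hard.
- Undecidability is known for generalized Collatz maps [9], piecewise affine maps [10], [11], and replicator dynamics [12]. Our way of encoding a machine in a few real numbers comes from this literature.

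We know of no earlier undecidability result for a sparse recovery algorithm on exact data, or for the limit of a convergent descent method on a fixed least squares cost. The difficulty is that the dynamics cannot be designed freely. The cost must decrease and the support must stay fixed, so that all updates are commuting symmetric maps.

## II. NORMALIZED ITERATIVE HARD THRESHOLDING

Let $H_K$ retain the $K$ elements of largest magnitude, with ties broken by a fixed ordering. Write $\mathcal R(\mathbf d)=\|\mathbf\Phi\mathbf d\|_2^2/\|\mathbf d\|_2^2$ and fix a small constant $c>0$. Start from $\mathbf x^0=\mathbf 0$, with $\Gamma^0$ the index set retained by $H_K(\mathbf\Phi^T\mathbf y)$. Iteration $n$ is as follows.

- Calculate $\mathbf g^n=\mathbf\Phi^T(\mathbf y-\mathbf\Phi\mathbf x^n)$, the trial step size $\mu=1/\mathcal R(\mathbf g^n_{\Gamma^n})$, and the proposal $\tilde{\mathbf x}=H_K(\mathbf x^n+\mu\mathbf g^n)$.
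- If the retained set is not $\Gamma^n$, calculate $\omega=(1-c)/\mathcal R(\tilde{\mathbf x}-\mathbf x^n)$. While $\mu>\omega$, reduce $\mu$ and recalculate $\tilde{\mathbf x}$ and $\omega$.
- Set $\mathbf x^{n+1}=\tilde{\mathbf x}$ and let $\Gamma^{n+1}$ be the retained set.

If $\mathbf g^n_{\Gamma^n}=\mathbf 0$, we use the first coordinate vector in its place to define the trial step size. A proposal equal to $\mathbf x^n$ is accepted.

We distinguish three reduction rules:

$$\mu\leftarrow\frac{\mu}{\kappa(1-c)},\qquad \kappa>\frac1{1-c}, \tag{3a}$$

$$\mu\leftarrow\omega, \tag{3b}$$

$$\mu\leftarrow\min\{\omega,(1-c)\mu\}. \tag{3c}$$

Rule (3a) is the main rule of [1]. Rule (3b) is proposed in [1, Sec. III-D], where it is noted to give the best constants. Because its loop might not terminate, a hybrid is suggested there, and (3c) is such a hybrid. Our main result holds for both (3b) and (3c).

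### A. Conditions on $\mathbf\Phi$

Let $\alpha_k^2$ and $\beta_k^2$ be the minimum and maximum of $\mathcal R$ over nonzero $k$-sparse vectors, and put $\gamma_k=\beta_k^2/\alpha_k^2-1$. We assume throughout that $\alpha_{2K}>0$.

Since $\omega\ge(1-c)/\beta_{2K}^2$, the loop with rule (3c) terminates, and the accepted step sizes satisfy

$$\frac{(1-c)^2}{\beta_{2K}^2}\le\mu^n\le\frac1{\alpha_{2K}^2}. \tag{4}$$

### B. Convergence

*Theorem 1 ([1]):* Suppose that $\mathbf\Phi$ has rank $M$ and that any $K$ of its columns are independent. Then the iterates converge to a local minimum of (2).

This is stated in [1] for rule (3a). Its ingredients are the acceptance test and two-sided bounds on the step size, both of which (3c) shares. We do not rely on it below, as we prove convergence directly wherever it is needed.

### C. Signal Recovery Guarantee

The guarantee in [1] requires $\gamma_{2K}<1/4$. The following bound is a short application of the stable point method of [4]. We include it only to show that our main result is sharp.

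*Theorem 2:* If $\gamma_{2K}<2(1-c)^2$, then the algorithm with rule (3c) converges to $\mathbf x$ for every $K$-sparse $\mathbf x$.

### D. Discussion on These Results

When Theorem 2 does not apply, one might still hope to determine, signal by signal, whether recovery occurs. To make this precise, we use real algebraic numbers. They have finite descriptions and can be added, multiplied and compared exactly, so every iterate is computable. Without normalization, recovery can then indeed be decided.

*Theorem 3:* There is a procedure that takes an algebraic matrix $\mathbf\Phi$, an algebraic $K$-sparse vector $\mathbf x$ and an algebraic step size $0<\mu<1/\beta_{2K}^2$, and decides whether the iteration $\mathbf x^{n+1}=H_K(\mathbf x^n+\mu\mathbf g^n)$, $\mathbf x^0=\mathbf 0$, converges to $\mathbf x$.

Theorems 2 and 3 are proved in Appendix B.

## III. UNDECIDABILITY OF SIGNAL RECOVERY

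### A. Counter Machines

A *two-counter machine* has states $1,\dots,Q$ and two counters that hold nonnegative integers. State 1 is the halting state. In any other state, the machine reads which of its counters are zero. Depending on the state and on this outcome, it adds $-1$, $0$ or $1$ to each counter, keeping it nonnegative, and enters a new state.

On input $a\in\{0,1,2,\dots\}$, the machine starts in state 2 with counters $(a,0)$. Minsky showed that there is a two-counter machine whose set of halting inputs is undecidable [14, Ch. 14].

### B. Main Result

*Theorem 4:* Let $0<c\le1/100$ be rational and fix a two-counter machine. There exist an integer $K$, an algebraic $M\times N$ matrix $\mathbf\Phi$ of rank $M<N$ with

$$\gamma_{2K}\le\gamma_{3K}<2+21c,$$

two $K$-element sets $S$ and $\Gamma$ with $|S\cap\Gamma|=5$, and algebraic vectors $\mathbf x^\circ$ and $\mathbf w$, with the following property.

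For each $a$, the signal $\mathbf x^{(a)}=\mathbf x^\circ+4^{-a}\mathbf w$ has support $S$. Apply the algorithm with rule (3b) or (3c) to $\mathbf y=\mathbf\Phi\mathbf x^{(a)}$, and let $\bar{\mathbf x}$ be the least squares estimate on $\Gamma$.

1) If the machine does not halt on input $a$, then for all $n\ge1$

$$\operatorname{supp}(\mathbf x^n)=\Gamma\quad\text{and}\quad\|\mathbf x^n-\bar{\mathbf x}\|_2\le10^{-n}. \tag{5}$$

2) If it halts after $T$ instructions, then there is an $n^\star\ge T$ such that (5) holds for $1\le n\le n^\star$. All later iterates have support $S$, and $\mathbf x^n\to\mathbf x^{(a)}$.

In both cases, the set retained by $H_K$ is always unique, and each iteration reduces $\mu$ at most once.

The construction is given in Section IV and the proof in Appendix A.

Together, Theorems 2 and 4 locate the transition for rule (3c). Every signal is recovered if $\gamma_{2K}<2-4c$, while recovery is undecidable for a matrix with $\gamma_{2K}<2+21c$.

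The recovery problems themselves are easy. After rescaling, our matrix has restricted isometry constant $\delta_{3K}=\gamma_{3K}/(2+\gamma_{3K})<0.53$. Hence all $K$-sparse vectors are recovered by $\ell_1$ minimization, for which $\delta_{2K}<1/\sqrt2$ suffices [15]. They are also recovered by IHT with unit step size, for which $\delta_{3K}<(\sqrt5-1)/2$ suffices [16].

### C. Stopping the Algorithm

*Corollary 5:* Let $\mathbf\Phi$ be the matrix that Theorem 4 assigns to Minsky's machine.

1) No procedure decides, given $a$, whether the algorithm recovers $\mathbf x^{(a)}$. No procedure calculates every element of the limit to within $1/4$.

2) Let $n(a)\ge1$ be any computable function. For infinitely many $a$, the algorithm recovers $\mathbf x^{(a)}$ although (5) still holds at iteration $n(a)$.

3) The set of $K$-sparse vectors that the algorithm recovers is not semialgebraic.

*Proof:* The first claim follows from Theorem 4. In our construction, there is a fixed element of the limit that equals $2/3$ if the machine halts and $0$ otherwise.

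Suppose the second claim fails. Then, for all but finitely many $a$, the machine halts exactly when $\mathbf x^{n(a)}$ has support $S$. This would make halting decidable.

Finally, a semialgebraic set meets the line $\mathbf x^\circ+\mathbb R\mathbf w$ in finitely many points and intervals. The halting inputs would therefore form a finite or cofinite set. ∎

Part 2 covers every computable stopping criterion that is eventually met on each run. The criterion may use the iterates, the monitor of [1, Sec. III-C], the exact isometry constants, and even the true signal. Part 3 shows that no finite system of polynomial inequalities characterizes the recovered signals.

### D. Discussion on Step-Size Choice

Theorem 4 does not cover rule (3a), which is the rule used in the experiments of [1]. Our proof needs the value of $\omega$ to determine the next step size, whereas (3a) uses only the outcome of the comparison with $\omega$. Whether recovery is decidable under (3a) remains open.

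The theorem is also a worst case statement in exact arithmetic, and $K$ is very large. It makes no claim about random matrices or floating point implementations.

## IV. CONSTRUCTION

While the support is fixed, a gradient step multiplies each eigencomponent of the error by a scalar. The inverse trial step size is a weighted mean of the eigenvalues, as in Akaike's analysis of steepest descent [13]. It depends only on the *ratios* of the components, however small the components have become. We store a machine configuration in three such ratios.

The trial step size determines how many columns the proposal exchanges. We arrange that the proposal is rejected, and that its curvature is the inverse of the step size the program needs next, up to the factor $1-c$. The rejected proposals thus act as a lookup table.

### A. A Program Made of Step Sizes

Put $(\xi_1,\xi_2,\xi_3)=(3,4,5)$. For $\mathbf z\in(0,\infty)^3$, define the *readout*

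$$u(\mathbf z)=3z_1^2+4z_2^2+5z_3^2 .$$

A *step with parameter* $\sigma$ multiplies each $z_k$ by $|1-\xi_k/\sigma|$.

*Lemma 6:* For each two-counter machine there are

- rational numbers $\zeta>0$ and $u_1>\dots>u_{J+1}>u_{J+2}=0$,
- compact intervals $I_j\subset(u_{j+1},u_j)$ for $1\le j\le J+1$, and
- algebraic numbers $\sigma_1,\dots,\sigma_J\in[1,5]\setminus\{3,4,5\}$,

with the following property. Start from $\mathbf z^1=(2,\zeta4^{-a},\zeta)$. If $u(\mathbf z^n)\in I_j$ with $j\le J$, obtain $\mathbf z^{n+1}$ by a step with parameter $\sigma_j$. If $u(\mathbf z^n)\in I_{J+1}$, stop. Then one of these cases always applies, and the sequence stops if and only if the machine halts on input $a$. Each instruction takes at least one step.

### B. The Matrix and the Signals

We use three parameters: a small rational $\varepsilon>0$, a large integer $B$ and a large integer $R$, chosen in this order. By $o(1)$ we mean a quantity that can be made arbitrarily small in this way, uniformly in $a$ and $n$. Constants in $O(R^{-1})$ and $O(R^{-2})$ may depend on $\varepsilon$ and $B$.

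*Scalars.* Put $\eta=4c$, $\xi_0=0$ and $\xi_4=1$, and define

$$\lambda_0=3-\eta\varepsilon^2u_{J+1},\qquad\lambda_k=\lambda_0+\eta\xi_k,\qquad\nu_j=(1-c)(\lambda_0+\eta\sigma_j),$$

$$\theta_j=\frac1{\lambda_0+\eta\varepsilon^2u_j},\qquad v_j=(3\theta_j)^{-1/2},\qquad t_j=\theta_jv_j .$$

The sequences $\theta_j$ and $t_j$ increase strictly to $\theta_{J+1}=t_{J+1}=1/3$, and $v_j$ decreases strictly to $v_{J+1}=1$. All terms are within $o(1)$ of these final values. Since $(1-c)(3+4c)>3$, for small $\varepsilon$ we have

$$1/\theta_1<\nu_j<3+20c\le3.2,\qquad 1/\theta_1<\lambda_4. \tag{6}$$

*Indices.* Take disjoint sets $E_j$ and $F_j$ of size $B^j$ for $1\le j\le J+1$, and let $E$ and $F$ be their respective unions. Write $U=E_{J+1}$, $V=F_{J+1}$ and $L=B^{J+1}$. Add a four-element set $C$ and a single index $o$, and put

$$S=E\cup C\cup\{o\},\qquad\Gamma=F\cup C\cup\{o\},\qquad K=|E|+5.$$

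Finally, add $6K$ padding indices, whose only role is to make $M<N$.

Let $\mathbf v=\sum_jv_j\mathbf 1_{E_j}$ and $\mathbf t=\sum_jt_j\mathbf 1_{F_j}$, where $\mathbf 1_X$ is the indicator vector of $X$. Let $\mathbf w_0,\dots,\mathbf w_3$ be the orthonormal Hadamard basis on $C$, with $\mathbf w_0=\mathbf 1_C/2$.

*The lookup table.* Define $\pi_j$ and $\pi'_j$, for $j=1,\dots,J$ in turn, by

$$\sum_{i\le j}B^iv_i^2(\pi_i-\nu_j)=0,\qquad\sum_{i\le j}B^it_i^2(\pi'_i-\nu_j)=0. \tag{7}$$

Both $\pi_j$ and $\pi'_j$ tend to $\nu_j$ as $B\to\infty$.

*The Gram matrix.* Let $\mathbf D$ be the block diagonal matrix on $F$ with blocks $\pi'_j\mathbf I$ on $F_j$ for $j\le J$, and $3\mathbf I-\mathbf 1\mathbf 1^T/L$ on $V$. Put

$$\psi=\frac{\|\mathbf t\|_2^2}R,\qquad\mathbf q=\frac{\lambda_4\mathbf t-\mathbf D\mathbf t}R,\qquad\mathbf p=\frac32(\mathbf D\mathbf t-\psi\mathbf q),$$

$$q_U=-\frac{\mathbf p^T\mathbf t}{LR},\qquad\rho=\frac32\Big(1-\frac{\mathbf p^T\mathbf t}L+q_U\psi\Big).$$

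The symmetric matrix $\mathbf G$ is block diagonal, with the following blocks:

- $\pi_j\mathbf I$ on $E_j$, for $j\le J$;
- $\sum_{k=0}^3\lambda_k\mathbf w_k\mathbf w_k^T$ on $C$;
- $2\big(\mathbf I-\mathbf 1\mathbf 1^T/(6K)\big)$ on the padding indices;
- on $U$, $F$ and $o$, in this order,

$$\begin{bmatrix}3\mathbf I-\rho\mathbf 1\mathbf 1^T/L&\mathbf 1\mathbf p^T/L&q_U\mathbf 1\\ \mathbf p\mathbf 1^T/L&\mathbf D&\mathbf q\\ q_U\mathbf 1^T&\mathbf q^T&\lambda_4-\mathbf q^T\mathbf t/R\end{bmatrix}. \tag{8}$$

On $U\cup V$, this is close to a flat rank one perturbation of $3\mathbf I$, a form familiar from the counterexamples in [15] and [17]. This part creates the wrong local minimum. The large element at $o$ steers the first iterate to it.

*The signals.* With $\mathbf z^1$ as in Lemma 6, define

$$\mathbf x_C=2\mathbf w_0+2\varepsilon\sum_{k=1}^3\frac{\lambda_0z_k^1}{\lambda_k(\xi_k-1)}\mathbf w_k,$$

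$$\mathbf x^{(a)}=\sum_{j\le J}\frac{v_j}{\pi_j}\mathbf 1_{E_j}+\frac23\mathbf 1_U+(R+\psi)\mathbf 1_o+\mathbf x_C,$$

$$\mathbf t_R=\mathbf t+R\mathbf 1_o,\qquad\bar{\mathbf x}=\mathbf t_R+\mathbf x_C .$$

The elements of $\mathbf x_C$ are $1+o(1)$, so $\mathbf x^{(a)}$ has support $S$ and $\bar{\mathbf x}$ has support $\Gamma$. Only the second element $\zeta4^{-a}$ of $\mathbf z^1$ depends on $a$. Hence $\mathbf x^{(a)}$ has the form stated in Theorem 4.

*Lemma 7:* We have $\mathbf G=\mathbf\Phi^T\mathbf\Phi$ for an algebraic matrix $\mathbf\Phi$ with $M=N-1$ independent rows and $\gamma_{3K}<2+21c$. Moreover,

$$\mathbf G\mathbf t_R=\lambda_4\mathbf t_R,\qquad\mathbf G(\mathbf x^{(a)}-\bar{\mathbf x})=\mathbf v. \tag{9}$$

As $\mathbf v$ vanishes on $\Gamma$, the second identity shows that $\bar{\mathbf x}$ is the least squares estimate on $\Gamma$.

## V. CONCLUSION

Normalization makes the step size independent of the size of the gradient. An arbitrarily small gradient can therefore still decide whether the support changes. If the line search also feeds the curvature of rejected proposals back into the step size, the algorithm can carry out any computation while it appears to be converging. Its limit is then uncomputable, and no stopping criterion detects failure reliably. This happens just beyond the range in which recovery is guaranteed, and it cannot happen with a constant stable step size.

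## APPENDIX A
## PROOF OF THEOREM 4

We first prove the two lemmas.

*Proof of Lemma 6:* Encode state $\ell$ with counters $(a,b)$ as

$$\mathbf z=(\ell,\ \zeta4^{-a},\ \zeta4^{-b}),$$

and call $z_1$ the *level*. A *transition* is a state $\ell\ge2$ together with one of the four test outcomes. It must multiply $z_1,z_2,z_3$ by fixed positive rational numbers $\chi_1,\chi_2,\chi_3$.

We realize the transitions one at a time by finite sequences of steps, in such a way that no intermediate level is used twice. Let $\mathcal L$ be the finite set of levels used so far, initially $\{1,\dots,Q\}$.

For a rational $s\in[1.9,2]$, put $\sigma^\circ=3/(1+s)\in[1,30/29]$. A step with this parameter multiplies $z_1$ by $s$, and it multiplies $z_2$ and $z_3$ by more than $s$. For an integer $m\ge1$, let $P$ be the polynomial of degree at most three with

$$P(0)=1,\qquad P(\xi_k)=(-1)^k\chi_k\,|1-\xi_k/\sigma^\circ|^{-m},\quad k=1,2,3.$$

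The sign changes give algebraic roots $\tau_1\in(0,3)$, $\tau_2\in(3,4)$ and $\tau_3\in(4,5)$, so that $P(X)=\prod_i(1-X/\tau_i)$. Therefore, $m$ steps with parameter $\sigma^\circ$, followed by steps with parameters $\tau_3,\tau_2,\tau_1$, multiply each $z_k$ by exactly $\chi_k$. The intermediate levels are

$$\ell s,\ \dots,\ \ell s^m,\qquad\ell s^m\Big(1-\frac3{\tau_3}\Big),\qquad\ell s^m\Big(1-\frac3{\tau_3}\Big)\Big(1-\frac3{\tau_2}\Big).$$

As $m\to\infty$, the values $P(\xi_k)$ tend to zero, so $\tau_k\to\xi_k$ uniformly in $s$. The ratios of the last two levels to $\ell s^m$ thus tend to $2/5$ and $1/10$. These numbers are bounded away from all powers of $s$, because

$$s^{-1}\ge0.5,\qquad s^{-2}<0.28,\qquad s^{-3}\ge0.125,\qquad s^{-4}<0.08 .$$

We can therefore fix $m$ so that, for every $s$, the intermediate levels are distinct, the last two exceed $\max\mathcal L$, and $\tau_1>1$. We then choose $s$ outside the finite set for which some $\ell s^i$ with $1\le i\le m$ lies in $\mathcal L$. All new levels exceed 1. We add them to $\mathcal L$ and treat the next transition.

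There is now a constant $\Lambda\ge1$, independent of $\zeta$ and of the counters, such that $z_2,z_3\le\Lambda\zeta$ at all times. At an intermediate level $\ell$, or at the halting level $\ell=1$, the readout lies in

$$[3\ell^2,\ 3\ell^2+9\Lambda^2\zeta^2].$$

At a state $\ell\ge2$, the readout is $3\ell^2+\zeta^2(4\cdot16^{-a}+5\cdot16^{-b})$. The expression in parentheses lies in $[0,1]$, $[4,4.5]$, $[5,5.5]$ or $[9,9.5]$, according to whether neither counter, only the first, only the second, or both are zero. This gives four intervals for each such state.

For small $\zeta$, all these intervals are disjoint, and the halting interval is the lowest. Every other interval determines a transition and a position within it, and hence the parameter of the next step. Number the intervals in decreasing order and separate them by rational numbers $u_j$. ∎

*Proof of Lemma 7:* The three block rows of (8), applied to $\mathbf t_R$, give

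$$\mathbf p^T\mathbf t/L+q_UR=0,\qquad\mathbf D\mathbf t+R\mathbf q=\lambda_4\mathbf t,\qquad\lambda_4R .$$

This proves the first identity in (9). Next, let

$$\mathbf h=\mathbf x^{(a)}-\bar{\mathbf x}=\sum_{j\le J}\frac{v_j}{\pi_j}\mathbf 1_{E_j}+\frac23\mathbf 1_U-\mathbf t+\psi\mathbf 1_o .$$

The vector $\mathbf G\mathbf h$ vanishes on $C$ and on the padding indices, and equals $v_j$ on $E_j$ for $j\le J$. On $U$ and on $F$ it equals, respectively,

$$\tfrac23(3-\rho)-\mathbf p^T\mathbf t/L+q_U\psi=1,\qquad\tfrac23\mathbf p-\mathbf D\mathbf t+\psi\mathbf q=\mathbf 0 .$$

For the remaining element, symmetry gives

$$R(\mathbf G\mathbf h)_o=\mathbf t_R^T\mathbf G\mathbf h=\lambda_4\mathbf t_R^T\mathbf h=\lambda_4(R\psi-\|\mathbf t\|_2^2)=0 .$$

This proves the second identity.

As $R\to\infty$, the quantities $\psi$, $\mathbf q$ and $q_U$ tend to zero. The vector $\mathbf p$ tends to $\frac32\mathbf D\mathbf t$, which equals $1$ on $V$ and $\frac32\pi'_jt_j$ on $F_j$ for $j\le J$. Consequently,

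$$\rho=1+o(1),\qquad\|\mathbf p\|_\infty\le1.6+o(1), \tag{10}$$

and the block that couples $U$ to $F\setminus V$ has norm $O(B^{-1/2})$.

Up to $o(1)$ in operator norm, the matrix (8) is thus the direct sum of the blocks $\nu_j\mathbf I$, the scalar $\lambda_4$, and

$$3\mathbf I-(\mathbf 1_U-\mathbf 1_V)(\mathbf 1_U-\mathbf 1_V)^T/L \tag{11}$$

on $U\cup V$. The matrix (11) has eigenvalue 1 along $\mathbf 1_U-\mathbf 1_V$, and its other eigenvalues are 3.

Apart from the padding block, the spectrum of $\mathbf G$ therefore lies in $[1-o(1),\,3+20c+o(1)]$. The padding block is positive semidefinite with a one-dimensional kernel. Its principal submatrices of order at most $3K$ have spectrum in $[1,2]$.

Hence $\mathbf G$ is positive semidefinite of rank $N-1$. Its spectral decomposition gives an algebraic factor $\mathbf\Phi$, and $\gamma_{3K}\le2+20c+o(1)<2+21c$. ∎

We now follow the iterates in five steps.

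**Step 1: Iterates on $\Gamma$.** Put $\mathbf w_4=\mathbf t_R/\|\mathbf t_R\|_2$. Then $\mathbf w_0,\dots,\mathbf w_4$ are orthonormal eigenvectors of $\mathbf G$, supported in $\Gamma$, with eigenvalues $\lambda_0,\dots,\lambda_4$. Suppose that $\Gamma^n=\Gamma$ and

$$\mathbf x^n=\bar{\mathbf x}-\sum_{k=0}^4e_k\mathbf w_k,\qquad e_0\ne0. \tag{12}$$

By (9), we have $\mathbf g^n=\mathbf v+\sum_k\lambda_ke_k\mathbf w_k$, and so

$$\mathbf x^n+\mu\mathbf g^n=\bar{\mathbf x}+\mu\mathbf v-\sum_{k=0}^4(1-\mu\lambda_k)e_k\mathbf w_k. \tag{13}$$

Describe a step size $\mu$ by the parameter $\sigma$ for which $1/\mu=\lambda_0+\eta\sigma$. Then $1-\mu\lambda_k=\mu\eta(\sigma-\xi_k)$. For $1\le k\le4$, define

$$Z_k=\left|\frac{\lambda_ke_k}{\lambda_0e_0}\right| .$$

A step with $\sigma>0$ that retains $\Gamma$ preserves the form (12) and multiplies $Z_k$ by $|1-\xi_k/\sigma|$. The trial step size has parameter

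$$\sigma_{\rm tr}=\frac{\sum_{k=1}^4\xi_kZ_k^2}{1+\sum_{k=1}^4Z_k^2}. \tag{14}$$

If $0\le\sigma\le6$, then $|1-\mu\lambda_k|\le6\eta/\lambda_0<1/10$ for all $k$.

**Step 2: The first iteration.** The vector $\mathbf x^0=\mathbf 0$ has the form (12), with $e_0=2$ and $e_4=\|\mathbf t_R\|_2$, and with $Z_k=\varepsilon z_k^1/(\xi_k-1)$ for $k\le3$.

The elements of $\mathbf g^0=\mathbf v+\lambda_4\mathbf t_R+\mathbf G\mathbf x_C$ outside $\Gamma$ lie in $[0,v_1]$. On $F$ they are at least $\lambda_4\theta_1v_1>v_1$, by (6). On $C$ they are $3+o(1)$, and the element at $o$ is $\lambda_4R$. Thus $\Gamma^0=\Gamma$, and the first proposal retains $\Gamma$ and is accepted.

Because $Z_4$ is of order $R$, equation (14) gives $\sigma_{\rm tr}=1+O(R^{-2})$. At $n=1$ we therefore have

$$Z_k=\varepsilon z_k^1\big(1+O(R^{-2})\big)\quad(k\le3),\qquad Z_4=O(R^{-1}),$$

and $\|\mathbf x^1-\bar{\mathbf x}\|_2=2\eta/\lambda_4+o(1)<0.03$.

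**Step 3: Reading the configuration.** We claim the following for every $n\ge1$ for which $\mathbf z^n$ is defined. The retained set is $\Gamma^n=\Gamma$, the iterate has the form (12), $Z_4$ is no larger than at $n=1$, and

$$\|\mathbf x^n-\bar{\mathbf x}\|_2\le0.3\cdot10^{-n}, \tag{15}$$

$$\left|\log\frac{Z_k}{\varepsilon z_k^n}\right|\le O(R^{-2})+\frac{C_0}{\sqrt B}\sum_{1\le i<n}10^{-i},\qquad k\le3. \tag{16}$$

Here the $O(R^{-2})$ term is the one from Step 2, and $C_0$ depends only on $c$ and on $\sigma_1,\dots,\sigma_J$. Step 2 proves the claim for $n=1$. Assume it for $n$, and let $u(\mathbf z^n)\in I_j$.

The vectors $\mathbf z^n$ are bounded, since $u(\mathbf z^n)<u_1$. Equations (14) and (16) hence give

$$\sigma_{\rm tr}/\varepsilon^2=u(\mathbf z^n)+o(1).$$

This number lies in $(u_{j+1},u_j)$, at a fixed positive distance from both ends. Put $\theta_0=0$ and $\theta_{J+2}=\infty$. The trial step size $\mu_{\rm tr}$ then lies in $(\theta_j,\theta_{j+1})$, with a margin that is independent of $a$, $n$, $B$ and $R$.

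For any step size with $0\le\sigma\le6$, the vector (13) equals $\mu v_i$ on $E_i$ and $st_i=s\theta_iv_i$ on $F_i$, where now

$$s=1-(1-\mu\lambda_4)e_4/\|\mathbf t_R\|_2=1+O(R^{-2}).$$

These elements are positive and below $0.4$. The elements on $C\cup\{o\}$ exceed $0.9$, and the padding elements are zero.

Recall that $v_i$ decreases, that $t_i$ increases, and that $|E_i|=|F_i|$. It follows that, if $s\theta_i<\mu<s\theta_{i+1}$, then $H_K$ retains a unique set. This set is obtained from $\Gamma$ by replacing $F_1,\dots,F_i$ with $E_1,\dots,E_i$. For large $R$, the trial proposal therefore exchanges exactly the first $j$ pairs of groups.

Its displacement $\mathbf d=\tilde{\mathbf x}-\mathbf x^n$ is

$$\mathbf d=\mu_{\rm tr}\mathbf g^n_\Gamma+\mathbf d_0,\qquad\mathbf d_0=\sum_{i\le j}\big(\mu_{\rm tr}v_i\mathbf 1_{E_i}-st_i\mathbf 1_{F_i}\big). \tag{17}$$

Here $\|\mathbf d_0\|_2\ge\sqrt B/4$, and $\|\mu_{\rm tr}\mathbf g^n_\Gamma\|_2\le10^{-n}$ by (15).

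**Step 4: Executing a step.** Suppose that $j\le J$. The principal submatrix of $\mathbf G$ on the support of $\mathbf d_0$ is diagonal. Equation (7) then gives $\mathcal R(\mathbf d_0)=\nu_j$ exactly, whatever the values of $\mu_{\rm tr}$ and $s$. Since $\|\mathbf G\|_2\le4$, it follows from (17) that

$$\mathcal R(\mathbf d)=\nu_j+O(10^{-n}B^{-1/2}), \tag{18}$$

with an absolute constant. By (6), for large $B$,

$$\omega=\frac{1-c}{\mathcal R(\mathbf d)}<(1-c)\theta_1<(1-c)\mu_{\rm tr}.$$

The trial proposal is therefore rejected, and both (3b) and (3c) set $\mu=\omega$.

As $\omega<(1-c)\theta_1<s\theta_1$, the second proposal retains $\Gamma$. Its displacement is a multiple of $\mathbf g^n_\Gamma$, so the recalculated bound in the acceptance test is $(1-c)\mu_{\rm tr}$. This exceeds the new step size, and the second proposal is accepted.

By (18) and the definition of $\nu_j$, the accepted step has parameter

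$$\sigma=\sigma_j+O(\eta^{-1}10^{-n}B^{-1/2}).$$

For $k\le3$, the function $\log|1-\xi_k/\sigma|$ is Lipschitz near each of the finitely many $\sigma_j$, because $\sigma_j\notin\{3,4,5\}$. This fixes $C_0$ and gives (16) at $n+1$.

Since $1/2<\sigma<6$, the ratio $Z_4$ does not increase, and the distance to $\bar{\mathbf x}$ shrinks by a factor of at least 10. This completes the induction. It proves (5) for as long as $\mathbf z^n$ is defined, and with it part 1 of the theorem.

**Step 5: Halting.** Suppose that $j=J+1$, and put $n^\star=n$. The trial proposal has support $S$, and $\mu_{\rm tr}=1/3+o(1)$. By (17),

$$\big\|\mathbf d-\tfrac13(\mathbf 1_U-\mathbf 1_V)\big\|_2=o(1)\sqrt L .$$

Hence (11) gives $\mathcal R(\mathbf d)=1+o(1)$. Thus $\omega=1-c+o(1)>\mu_{\rm tr}$, and the proposal is accepted.

It remains to show that the support does not change again. The new error $\mathbf r=\mathbf x^{(a)}-\mathbf x^{n^\star+1}$ lies in the orthogonal sum of the subspaces

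$$\operatorname{span}\{\mathbf 1_U,\mathbf 1_o\},\qquad\operatorname{span}\{\mathbf 1_{E_i}\}\ \ (i\le J),\qquad\mathbb R^C .$$

Each of these is invariant under the principal submatrix $\mathbf G_{SS}$. The elements of $\mathbf r$ have magnitude

- $1/3+o(1)$ on $U$, and $o(1)$ at $o$;
- at most $1/3-1/3.2+o(1)<0.022$ on $E_i$, for $i\le J$.

Also, $\|\mathbf r_C\|_2<0.03$.

The spectrum of $\mathbf G_{SS}$ lies in $[2-o(1),\,3.2+o(1)]$. As long as the error is nonzero, a trial step size on $S$ therefore satisfies

$$\mu\le1/2+o(1),\qquad\|\mathbf I-\mu\mathbf G_{SS}\|_2<2/3 .$$

So a gradient step on $S$ reduces the norm of the error in each of the subspaces. After any number of such steps, the above bounds on $U$, $E_i$ and $C$ still hold as upper bounds, and $|r_o|\le\sqrt L$.

Consider now a later iteration, with support $S$ so far. On $S$, the vector $\mathbf x^n+\mu\mathbf g^n$ is the result of one more such step. Its elements are at least $1/3-o(1)$ on $U$, at least $1/3.2-0.022-o(1)>0.28$ on the other sets $E_i$, and above $0.9$ on $C\cup\{o\}$.

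Outside $S$, this vector vanishes except on $F$. There it equals $\mu(r_U\mathbf p+r_o\mathbf q)$, where $r_U$ is the common value of the error on $U$. By (10), and because $\|\mathbf q\|_\infty=O(R^{-1})$, these elements have magnitude at most

$$\tfrac12\cdot\tfrac13\cdot1.6+o(1)<0.27 .$$

Every later proposal thus retains $S$ and is accepted. The error shrinks by a factor $2/3$ or better in each iteration, so $\mathbf x^n\to\mathbf x^{(a)}$. This proves part 2. ∎

## APPENDIX B
## PROOFS OF THEOREMS 2 AND 3

Write $\mathbf d^n=\mathbf x^{n+1}-\mathbf x^n$. Because $\mathbf x^{n+1}$ is a best $K$-term approximation to $\mathbf x^n+\mu^n\mathbf g^n$, we have $\|\mathbf d^n\|_2^2\le2\mu^n(\mathbf g^n)^T\mathbf d^n$. Hence

$$\|\mathbf y-\mathbf\Phi\mathbf x^n\|_2^2-\|\mathbf y-\mathbf\Phi\mathbf x^{n+1}\|_2^2\ge\|\mathbf d^n\|_2^2/\mu^n-\|\mathbf\Phi\mathbf d^n\|_2^2. \tag{19}$$

In Theorem 3, the right-hand side is at least $(1/\mu-\beta_{2K}^2)\|\mathbf d^n\|_2^2$. In Theorem 2, it is at least $c\|\mathbf d^n\|_2^2/\mu^n$ for a proposal that passes the acceptance test. A proposal accepted without the test is an exact line search step, which reduces the cost by $\|\mathbf d^n\|_2^2/\mu^n$.

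In both settings, the cost is therefore nonincreasing and $\mathbf d^n\to\mathbf 0$. The iterates are bounded, since $\alpha_{2K}\|\mathbf x-\mathbf x^n\|_2\le\|\mathbf y\|_2$.

Let $\bar{\mathbf x}$ be any limit point, and put $\bar{\mathbf g}=\mathbf\Phi^T(\mathbf y-\mathbf\Phi\bar{\mathbf x})$. Pass to a subsequence along which $\mathbf x^n\to\bar{\mathbf x}$, $\mu^n\to\bar\mu$, and $\Gamma^{n+1}=\Gamma$ is constant. Then $\bar{\mathbf x}$ is supported in $\Gamma$, and

$$\bar{\mathbf g}_\Gamma=\mathbf 0,\qquad|\bar x_i|\ge\bar\mu|\bar g_j|\quad(i\in\Gamma,\ j\notin\Gamma). \tag{20}$$

*Proof of Theorem 2:* Let $S$ be a $K$-element set containing the support of $\mathbf x$. Put $T=S\cup\Gamma$ and $\mathbf h=\mathbf x-\bar{\mathbf x}$. Since $|S\setminus\Gamma|=|\Gamma\setminus S|$, equation (20) gives

$$\bar\mu\|\bar{\mathbf g}_T\|_2\le\|\mathbf h_{\Gamma\setminus S}\|_2 .$$

We also have $\mathbf h_T=(\mathbf\Phi_T^T\mathbf\Phi_T)^{-1}\bar{\mathbf g}_T$. Let $m$ be the midpoint of $[\beta_{2K}^{-2},\alpha_{2K}^{-2}]$. As $\bar{\mathbf g}$ vanishes on $\Gamma$,

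$$\|\mathbf h_{\Gamma\setminus S}\|_2\le\|\mathbf h_T-m\bar{\mathbf g}_T\|_2\le\frac{\gamma_{2K}}{2\beta_{2K}^2}\|\bar{\mathbf g}_T\|_2 .$$

By (4) and the hypothesis, $\bar\mu>\gamma_{2K}/(2\beta_{2K}^2)$. Thus $\bar{\mathbf g}_T=\mathbf 0$, and so $\mathbf h=\mathbf 0$. Every limit point equals $\mathbf x$. ∎

*Proof of Theorem 3:* We may assume that $\mathbf x\ne\mathbf 0$. Calculate the iterates exactly, and test two conditions at each $n\ge1$.

Condition 1: $\|\mathbf y-\mathbf\Phi\mathbf x^n\|_2<\alpha_{2K}\min_{x_i\ne0}|x_i|$.

If this holds, every later retained set contains the support of $\mathbf x$. By (20), every limit point is the least squares estimate on such a set, and so equals $\mathbf x$.

Condition 2: The retained set equals $\Gamma^n$ in all later iterations.

If this holds, the limit is the least squares estimate on $\Gamma^n$, which we compare with $\mathbf x$.

Condition 1 is decidable because $\alpha_{2K}$ is a computable algebraic number. To test Condition 2, continue the iteration formally on $\Gamma=\Gamma^n$. The symmetric matrix $\mathbf I-\mu\mathbf\Phi_\Gamma^T\mathbf\Phi_\Gamma$ has algebraic eigenvalues in $(0,1)$. After $m$ further steps, the difference between the squares of any two elements of the vector to be thresholded thus has the form

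$$\sum_kb_k\rho_k^m,$$

with computable algebraic coefficients $b_k$ and distinct positive algebraic bases $\rho_k$. Such a sum either vanishes identically, or has the sign of its dominant term beyond a computable value of $m$. Condition 2 therefore reduces to finitely many exact comparisons.

It remains to show that one of the conditions eventually holds. For this we use an argument from [1, App. A]. If Condition 2 never holds, a new index enters the retained set infinitely often. At such an iteration, the entering element has magnitude at most $\|\mathbf d^n\|_2$, and hence so has every discarded element of $\mathbf x^n+\mu\mathbf g^n$. It follows that

$$\mu\|\mathbf g^n\|_\infty\le2\|\mathbf d^n\|_2 .$$

Along these iterations, $\|\mathbf y-\mathbf\Phi\mathbf x^n\|_2^2=(\mathbf g^n)^T(\mathbf x-\mathbf x^n)\to0$. So Condition 1 eventually holds. ∎
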